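# Reducing the Maximum Flow: Two Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gonshorovitz's thesis *Reducing the Maximum Flow* has two main theorems about deleting edges from a directed network with nonnegative integral capacities and removal costs. We give simpler proofs of both. The first says that the cheapest edge whose deletion lowers the maximum $s$-$t$ flow can be found in the time of $O(|V|)$ max flow computations. We show that it suffices to try deleting at most $2(|V|-1)$ edges, one at a time. Unlike the earlier proofs, this one does not need the Cheng–Hu ancestor tree. The second says that, given a threshold $k$ and a rational $\epsilon>0$, one can in polynomial time either bring the flow down to $k$ for at most $1+\epsilon$ times the optimal cost, or bring it down to $(1+\frac1\epsilon)k$ for at most the optimal cost. We read such a solution off one minimum cut, without decomposing a fractional solution or guessing the optimum.

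## 1 Introduction

We revisit two problems studied by Gonshorovitz [11]. Both are posed on a *network*: a directed graph $G=(V,E)$ with a source $s$ and a target $t\neq s$, in which each edge $e$ has a capacity $c_e$ and a removal cost $r_e$. These are nonnegative integers. Parallel edges are allowed, and we write $n=|V|$ and $m=|E|$.

**Definition 1 (Min Necessary Edge Problem).** *An edge is necessary if deleting it alone lowers the maximum $s$-$t$ flow. Given a network, find a necessary edge of least removal cost, or report that there is none.*

**Definition 2 (Flow Reduction Problem).** *Given a network and an integer $k\ge0$, find a set of edges of least total removal cost whose deletion leaves a maximum $s$-$t$ flow of at most $k$. This least cost is denoted by $R^*$.*

In [11] the problems model the choice of bank transactions to audit when money laundering is suspected. Our aim is to prove the two main theorems of that work with as little machinery as possible. We use only the max-flow min-cut theorem and the polynomial solvability of max flow and linear programming. Appendix A shows that linear programming can be avoided.

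## 2 Results

The first result is Theorem 3 of [11], with an explicit count.

**Theorem 3** *Algorithm $\mathcal A$ solves the min necessary edge problem using at most $2n-1$ max flow computations and $O(n(n+m))$ further operations, and hence in the time of $O(n)$ max flow computations. It also determines, for every edge, how much flow is lost by deleting that edge.*

The algorithm of [11] uses up to $3n-2$ max flow computations. The second result is Theorem 6 of [11], and it uses the following notion from there.

**Definition 4** *An $(\alpha\vee\beta)$-approximation for the flow reduction problem returns a set of edges of at least one of these two types:*

1. *Its cost is at most $\alpha R^*$, and its deletion leaves a maximum flow of at most $k$.*
2. *Its cost is at most $R^*$, and its deletion leaves a maximum flow of at most $\beta k$.*

**Theorem 5** *For every $\epsilon>0$, given in the input as a rational number, algorithm $\mathcal B$ is a polynomial time $((1+\epsilon)\vee(1+\frac1\epsilon))$-approximation for the flow reduction problem.*

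## 3 Related Work

The proof of Theorem 3 in [11] starts from a maximum flow in which at most $n-1$ edges are neither empty nor saturated, and checks those edges individually. We keep this step. The difficulty lies in the saturated edges. For these, [11] characterizes necessary edges by flows in the residual graph, and then invokes the ancestor tree algorithm of Cheng and Hu [7], which finds minimum cuts between all pairs of vertices under an arbitrary cut function. Ausiello et al. [3] applied ancestor trees to $s$-$t$ cuts to find the flow lost by deleting each edge of an undirected graph. Baswana and Bhanja [4] obtained these losses in directed graphs with $O(n)$ max flow computations, again using ancestor trees.

Our proof needs neither the residual characterization nor the ancestor tree. It keeps one number per saturated edge, chooses edges as in Prim's spanning tree algorithm [16], and is justified by one short induction (Lemma 8). The principle that $n-1$ well chosen cuts can serve all pairs is due to earlier work, see Hassin [13] and [7]. Gusfield [12] processes one vertex at a time for ordinary undirected cuts. Our Lemma 7 is a cut version of the observation in [11] that a saturated edge has a reverse residual edge of full capacity.

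For flow reduction, guarantees of the form in Theorem 5 go back to Burch et al. [6]. Following their approach, [11] solves a linear relaxation, decomposes its optimum into integral solutions, and averages. The simplest earlier proof we know is the minimum cut argument of Chuzhoy et al. [8], which also appears in [2, Appendix E.1] and, for the present problem, in [11, Appendix A]. It weights each edge by the smaller of its capacity and its scaled cost. The scale depends on the unknown optimum, so one must try several guesses and choose among the resulting cuts.

We use the same weights, and Lemma 9 is the standard inequality for them. Our change is in the choice of scale: we take the one at which the minimum cut equals $(1+\frac1\epsilon)k$. This removes the guessing and the final selection. The earlier argument was already short, so the saving is smaller than for Theorem 3. Related ways of choosing a scale occur in the linear program studied by Bertsimas, Nasrabadi and Orlin [5] for unit costs, and in the ratio objective of Huang et al. [14] and the Lagrange multiplier of Cong and Tian [9] for connectivity interdiction.

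## 4 General Background

Loops and edges of capacity zero play no role in either problem, so we discard them. For $D\subseteq E$, let $c(D)$ and $r(D)$ be its total capacity and total cost, and let $F(D)$ be the maximum $s$-$t$ flow value in $G-D$. Put $F_0=F(\emptyset)$.

A *cut* is always a set $S\subseteq V$ with $s\in S$ and $t\notin S$. The set of edges leaving it is $\delta(S)$, and its capacity is $c(\delta(S))$. A cut *separates* two vertices if it contains exactly one of them.

The value of a flow equals the flow leaving any cut minus the flow entering it. The max-flow min-cut theorem [10] states that the largest value of a flow equals the smallest capacity of a cut. A minimum cut can be obtained from a maximum flow in $O(n+m)$ time.

## 5 The Min Necessary Edge Problem

The *loss* of an edge $e$ is $\ell_e=F_0-F(\{e\})\ge0$, so $e$ is necessary exactly when $\ell_e>0$. To *test* $e$ is to compute $\ell_e$ and a minimum cut of $G-e$, which takes one max flow computation. We will find all $m$ losses with at most $2(n-1)$ tests. In this section, paths, cycles and forests ignore edge directions.

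### 5.1 Background

Under a flow $f$, an edge is *empty* if $f_e=0$, *saturated* if $f_e=c_e$, and *free* otherwise. The next fact is standard [1].

**Lemma 6** *In $O(nm)$ time, a maximum flow can be turned into one whose free edges form a forest.*

**Proof** Insert the free edges one by one into an initially empty forest. When an edge closes a cycle, push flow around the cycle until one of its edges becomes empty or saturated, and drop the edges that are no longer free. This restores the forest, preserves the net flow at every vertex, and changes no edge outside the cycle. Each insertion takes $O(n)$ time. $\square$

Fix such a flow. Empty edges have loss zero, and we can afford to test all free edges. For the saturated edges we use the *slack* of a cut,
$$\sigma(S)=c(\delta(S))-F_0\ \ge 0 .$$

**Lemma 7** *Let $e$ be a saturated edge.*

*(a) Every cut that separates the ends of $e$ has slack at least $c_e-\ell_e$.*

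*(b) If $\ell_e>0$, every minimum cut of $G-e$ separates the ends of $e$ and has slack exactly $c_e-\ell_e$.*

**Proof** (a) Let $S$ be such a cut. If $e$ leaves $S$, the capacity of $S$ in $G-e$ is $c(\delta(S))-c_e$, and this is at least $F_0-\ell_e$. If $e$ enters $S$, it carries $c_e$ units into $S$, so $c(\delta(S))-c_e\ge F_0$.

(b) A minimum cut $S$ of $G-e$ has capacity $F_0-\ell_e<F_0$ there, and capacity at least $F_0$ in $G$. So $e$ leaves $S$, and $c(\delta(S))=F_0-\ell_e+c_e$. $\square$

### 5.2 Finding All Necessary Edges with $2n-1$ Max Flow Computations

Each saturated edge $g$ carries a label $b_g$. The label starts at $c_g$, and drops whenever we find a cut of smaller slack that separates the ends of $g$. We grow a set $W$ of vertices, always along an edge of largest label.

**Algorithm $\mathcal A$**

**Input:** A network.
**Output:** The loss of every edge, and a cheapest necessary edge if one exists.

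1. Compute a maximum flow whose free edges form a forest. Report loss zero for the empty edges, and test each free edge.
2. Set $W=\emptyset$, and set $b_g=c_g$ for each saturated edge $g$.
3. Repeat until $W=V$. If no saturated edge has exactly one end in $W$, add any new vertex to $W$. Otherwise:
   - (a) Among the saturated edges with exactly one end in $W$, choose $e$ with the largest label. Add its other end to $W$.
   - (b) Test $e$, obtaining a cut $S$.
   - (c) For each saturated edge $g$ whose ends $S$ separates, set $b_g\leftarrow\min\{b_g,\sigma(S)\}$.
4. Report loss $c_g-b_g$ for each saturated edge $g$. Return a cheapest edge of positive loss, if there is one.

For the analysis, fix any number $\theta$. Call a cut *small* if its slack is less than $\theta$. Call a path *live* if all its edges are saturated and currently have label at least $\theta$. A live path may pass through vertices outside $W$. Labels never increase, so a path that is live now was also live earlier.

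**Lemma 8** *After each iteration of Step 3, no small cut separates two vertices of $W$ that are joined by a live path.*

**Proof** We use induction, starting from $W=\emptyset$. Consider an iteration that adds $v$ to the set $W$. Only pairs containing $v$ need checking. Suppose that after the iteration a live path $P$ joins $v$ to an older vertex $w\in W$, and that a small cut $A$ separates $v$ from $w$.

At the start of the iteration, some edge of $P$ had exactly one end in $W$. So the algorithm chose an edge $e$, with ends $v$ and $u\in W$, whose label was at least $\theta$. At that time $e$ and $P$ together contained a live path from $u$ to $w$. By induction, no small cut separates $u$ from $w$. Therefore

$$\text{a small cut separates } v \text{ from } u \iff \text{it separates } v \text{ from } w. \tag{1}$$

In particular $A$ separates the ends of $e$, and Lemma 7(a) gives
$$c_e-\ell_e\le\sigma(A)<\theta\le c_e .$$
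Thus $\ell_e>0$, and by Lemma 7(b) the cut $S$ found by testing $e$ is small and separates $v$ from $u$. By (1) it separates $v$ from $w$, so it separates the ends of some edge of $P$. Step 3(c) lowered the label of that edge below $\theta$, contradicting the assumption that $P$ is live. $\square$

**Proof (Theorem 3).** We show that each saturated edge $g$ finishes with $b_g=c_g-\ell_g$. By Lemma 7(a), the inequalities $c_g-\ell_g\le b_g\le c_g$ hold throughout, which settles the case $\ell_g=0$. If $\ell_g>0$, then by Lemma 7(b) some cut of slack $c_g-\ell_g$ separates the ends of $g$. Take $\theta$ to be the final value of $b_g$. At the end $W=V$ and $g$ alone is a live path, so by Lemma 8 this cut is not small. That is, $c_g-\ell_g\ge b_g$.

Step 1 uses one max flow computation and at most $n-1$ tests. Step 3 has $n$ iterations, and the first makes no test. This gives at most $2n-1$ max flow computations, each on $G$ or on $G$ minus one edge. The remaining work is $O(nm)$ for Lemma 6 and $O(n+m)$ per test or iteration. A max flow computation has to read its input, so the total time is that of $O(n)$ max flow computations. $\square$

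## 6 The Flow Reduction Problem

If $k=0$, a set is feasible exactly when it contains $\delta(S)$ for some cut $S$. A minimum cut with respect to the costs $r_e$ is then optimal, and algorithm $\mathcal B$ returns its edges. From now on $k>0$, and we put
$$K=\Big(1+\frac1\epsilon\Big)k,\qquad\text{so that}\qquad K=(1+\epsilon)(K-k).$$

### 6.1 Truncated Capacities

For $\mu\ge0$, let $G_\mu$ be the network with capacities $\min\{c_e,\mu r_e\}$, and let $\varphi(\mu)$ be its maximum flow value.

**Lemma 9** *Let $S$ be a minimum cut of $G_\mu$, and let $D=\{e\in\delta(S):\mu r_e<c_e\}$. Then*
$$F(D)+\mu\, r(D)\ \le\ \varphi(\mu)\ \le\ k+\mu R^* .$$

**Proof** We have $\varphi(\mu)=c(\delta(S)\setminus D)+\mu\,r(D)$, and the first term is at least $F(D)$. For the other inequality, let $D^*$ be an optimal solution and let $S^*$ be a minimum cut of $G-D^*$. The capacity of $S^*$ in $G_\mu$ is at most $c(\delta(S^*)\setminus D^*)+\mu\,r(D^*)\le k+\mu R^*$. $\square$

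### 6.2 Bi-Criteria Approximation

The algorithm takes the least $\mu$ for which $G_\mu$ carries $K$ units of flow.

**Algorithm $\mathcal B$**

**Input:** A network, an integer $k>0$, and $\epsilon>0$.
**Output:** A set of edges to delete.

1. Solve the following linear program in the variables $\mu\ge0$ and $f$:
$$\min\ \mu\quad\text{s.t.}\quad f\text{ is an }s\text{-}t\text{ flow of value }K\text{ in }G,\qquad f_e\le\mu r_e\quad\forall e\in E .$$
2. If it is infeasible, return the set $Z$ of edges of cost zero.
3. Otherwise, find any minimum cut $S$ of $G_\mu$, and return $D=\{e\in\delta(S):\mu r_e<c_e\}$.

**Proof (Theorem 5).** Rational linear programs can be solved exactly in polynomial time [15], so the algorithm is polynomial.

For large $\mu$, the network $G_\mu$ has capacity zero on $Z$ and the original capacities elsewhere. So if the program is infeasible, then $F(Z)<K$, and $Z$ is of type 2 in Definition 4.

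Otherwise the optimal $\mu$ is positive, because $K>0$. Moreover $\varphi(\mu)=K$, since a larger flow in $G_\mu$ could be scaled down together with $\mu$. Lemma 9 now reads
$$F(D)+\mu\,r(D)\ \le\ K\ \le\ k+\mu R^* . \tag{2}$$
If $F(D)>k$, then (2) gives $r(D)<R^*$ and $F(D)\le K$, so $D$ is of type 2. If $F(D)\le k$, then (2) gives
$$\mu\,r(D)\le K=(1+\epsilon)(K-k)\le(1+\epsilon)\mu R^*,$$
so $D$ is of type 1. $\square$

## A Avoiding Linear Programming

The last part of the proof uses only (2) and $\mu>0$. These can also be reached by a binary search, in the spirit of [11, Appendix A].

If $F(Z)\le k$, return $Z$, which is optimal. Otherwise $1\le R^*\le r(E)$. For a positive integer $B$, put $\mu_B=(K-k)/B$. Since $\varphi$ is nondecreasing, the condition $\varphi(\mu_B)\le K$ is monotone in $B$. By Lemma 9 it holds for $B=R^*$. Binary search over $\{1,\dots,r(E)\}$ therefore finds the least $B$ satisfying it with $O(1+\log r(E))$ max flow computations, and $B\le R^*$. For $\mu=\mu_B$, the set $D$ of Lemma 9 satisfies
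$$F(D)+\mu\,r(D)\le\varphi(\mu)\le K=k+\mu B\le k+\mu R^*,$$
which gives (2).
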